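\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dyad}{dyad}

\title{Batched Lipschitz Narrowing Without Knowing the Smoothness:\\
All Attainable Regret Bounds and Their Batch Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\vspace{-1.2cm}

\begin{abstract}
Count-Adaptive BLiN does not use the zooming dimension, but it must be told
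how smooth the reward is.  Without that information no policy is minimax
optimal on all classes, and one has to choose which regret to promise on
which class.  This paper determines the promises that can be kept.  We allow
any family of classes, each given by coordinatewise moduli of smoothness and
a bound on the volumes of near-optimal sets.  Up to logarithmic factors and
constants in the classes, a list of regret bounds is attainable exactly when
every \emph{pair} of classes satisfies one explicit condition.  For weakly
Lipschitz rewards, every attainable list is attained with
$\cO(\log\log T)$ batches on a fixed grid.  If smoothness is assumed only
at a maximizer, the same condition governs isotropic classes, but the batch
complexity rises to $\Theta(\log T/\log\log T)$.  This happens already for
two classes that each need only $\cO(\log\log T)$ batches.
\end{abstract}

\section{Setup and relation to earlier results}

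We use the batched model of \cite{fhw}.  Playing an arm $x\in\A=[0,1]^d$
returns $\mu(x)$ plus independent standard Gaussian noise.  The length and
the arms of a batch may depend only on the rewards of earlier batches and on
private randomness.  For a bounded measurable $f:\A\to\mathbb R$, write
\[
  f^\star=\sup f,\qquad \Delta^f_x=f^\star-f(x),\qquad
  S_f(r)=\{x\in\A:\Delta^f_x\le r\}.
\]
The horizon $T\ge3$ is known, and the regret is
$R(T)=\sum_{t\le T}\Delta^\mu_{x_t}$.  The worst-case expected regret of a
policy $\pi$ on a class $\cF$ is $\cR(\pi,\cF)$.  We use $|\cdot|$ for
volume and $\#$ for cardinality.  A number is dyadic if it is an integer
power of two, and $\dyad(s)$ is $s$ rounded down to a dyadic number.

Fix $Q\ge1$.  Constants hidden in $\lesssim$ and $\cO$ depend only on $d$
and $Q$.  A \emph{modulus} is a function $\omega$ on $[0,\infty)$ with
$\omega(0)=0$, $\omega(1)\ge1$, and
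\[
  u^{1/Q}\le\frac{\omega(uh)}{\omega(h)}\le u^Q\qquad(u\ge1,\ h>0).
\]
Its inverse obeys the same growth bounds.  A \emph{profile} $P$ consists of
moduli $\omega_1,\dots,\omega_d$ and a nondecreasing function
$V_P:(0,\infty)\to(0,1]$ with $V_P(1)=1$.  Put
\[
  D_P(x,y)=\max_i\omega_i(|x_i-y_i|),\qquad
  \delta_i^P=\omega_i^{-1},\qquad
  v_P=\prod_i\delta^P_i,\qquad
  N_P=\frac{V_P}{v_P}.
\]
Thus $v_P(r)$ is the volume of a cell at accuracy $r$, and $N_P(r)$ plays
the role of the zooming number.  We require $N_P$ to be nonincreasing.  Then
$N_P\ge1$ on $(0,1]$, and
\begin{equation}
  v_P(ur)\le u^{dQ}v_P(r),\qquad V_P(ur)\le u^{dQ}V_P(r)\qquad(u\ge1).
  \label{eq:doubling}
\end{equation}
The class $\cF_P$ consists of all $f$ with $\Delta^f\le1$ such that
\begin{equation}
  \Delta^f_y\le2\max\{\Delta^f_x,D_P(x,y)\}\quad(x,y\in\A),
  \qquad
  |S_f(r)|\le V_P(r)\quad(r>0).
  \label{eq:class}
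\end{equation}
The first inequality is a form of the weak Lipschitz condition of
\cite{hoo}.  It holds whenever $|f(x)-f(y)|\le D_P(x,y)$.  Let $\cF_P^+$ be
the class with $C_1D_P$ and $C_1V_P$ in place of $D_P$ and $V_P$ in
\eqref{eq:class}.  The constant $C_1=C_1(d,Q)$ is fixed in the proof of
Theorem~\ref{thm:main}.

The basic example is the \emph{H\"older profile}
\begin{equation}
  \omega_i(h)=Lh^\alpha,\qquad V(r)=\min\{1,Ar^\beta\},\qquad
  L,A\ge1,\quad 0\le\beta\le q:=d/\alpha.
  \label{eq:holder}
\end{equation}
Here $\beta$ is the margin exponent of \cite{aos}, and the zooming dimension
is $d_z=q-\beta$.  The instances of \cite{fhw,feng} are covered by
$\alpha=L=1$ and $A=2^dC_z$.

Theorem~1 of \cite{feng} shows that, for known $\alpha$ and $L$, not knowing
$(d_z,C_z)$ changes neither the regret exponent $(d_z+1)/(d_z+2)$ nor the
order $\log\log T$ of the number of batches.  Jiang and Ma \cite{jm} reach a
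similar conclusion for an unknown margin in contextual bandits.  Unknown
smoothness is different, even without batching.  Locatelli and Carpentier
\cite{lc} show that no policy is minimax optimal for two values of $\alpha$
and a common $\beta$, and that side information can restore adaptation.
Hadiji \cite{hadiji} finds the optimal trade-offs for $d=1$ without a margin
condition: the exponents are $\max\{m,1-m\alpha/(\alpha+1)\}$ with
$m\in[1/2,1]$.  Related trade-offs are known for finitely many arms
\cite{lattimore} and for an unknown Lipschitz constant \cite{klsz}.  Bull
\cite{bull} adapts to coordinatewise smoothness on a class with $d_z=0$.
These results concern particular families of classes.  We treat all
families, and we also determine the order of the number of batches.

For profiles $P$ and $P'$, let $W_{P,P'}=\min\{V_P,V_{P'}\}$.  We say that
they \emph{overlap down to $s$} if
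\begin{equation}
  \prod_i\max\{\delta_i^P(r),\delta_i^{P'}(r)\}\le K_0\,W_{P,P'}(r)
  \quad\text{for all }r\in[s,1],
  \qquad K_0:=2^{31dQ}.
  \label{eq:overlap}
\end{equation}
Let $\cP$ be any nonempty set of profiles, possibly infinite and possibly
depending on $T$.  Positive budgets $(R_P)_{P\in\cP}$ are \emph{feasible}
if, whenever $P,P'\in\cP$ overlap down to some $s\le1/2$,
\begin{equation}
  R_{P'}\ge Ts
  \qquad\text{or}\qquad
  R_P\ge\frac{W_{P,P'}(s)}{s\,v_{P'}(s)}.
  \label{eq:feasible}
\end{equation}
Informally, overlap says that one function can resemble members of both
classes down to accuracy $s$.  It then has about $W_{P,P'}(s)/v_{P'}(s)$
places where a peak of the class $\cF_{P'}$ can hide.  Inspecting a place
costs $1/s$, and missing the peak costs $Ts$.  The case $P=P'$ is included
and says that $R_P$ is at least
\[
  R_P^\star:=\sup_{0<s\le1/2}\min\{Ts,\,N_P(s)/s\}.
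\]

We now describe the algorithm.  Let $\rho_P$ be the smallest dyadic number
strictly larger than $R_P/T$.  Set $H=32\log T$, $p=dQ+3$, and
\begin{equation}
  \lambda_0=2^{\lceil\log_2T\rceil},\qquad
  \Gamma_m=2^{\lceil(\log_2\lambda_{m-1})/p\rceil},\qquad
  \lambda_m=\lambda_{m-1}/\Gamma_m.
  \label{eq:schedule}
\end{equation}
Let $B_0$ be the first $m$ with $\lambda_m=1$.  Then
$B_0\le1+p\log\lceil\log_2T\rceil$ and $\lambda_{B_0-1}=2$.

A \emph{lattice} is a set $\A\cap\prod_ih_i\mathbb Z$ with dyadic spacings
$h_i\in[T^{-Q-2},1]$.  Let $\cJ$ be the set of triples $(s,t,G)$ in which
$G$ is a lattice and $s,t$ are dyadic with $T^{-1/2}\le s\le t\le1$.  Its
size is $J=\cO((\log T)^{d+2})$.

To \emph{measure $x$ at accuracy $s$} is to play it $\lceil H/s^2\rceil$
times and store the record $(x,s,\wh y)$, where $\wh y$ is the empirical
mean rounded to the nearest multiple of $s$.  A \emph{candidate} is a pair
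$(f,P)$ with $P\in\cP$ and $f\in\cF_P$ such that $|f(x)-\wh y|\le s$ for
every record.  Finally, $M\ge1$ is a sufficiently large constant depending
only on $d$ and $Q$.

\begin{algorithm}[H]
\caption{Budget-Adaptive Batched Lipschitz Narrowing}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$ and budgets $(R_P)_{P\in\cP}$.  Stop as
soon as $T$ rounds have been played.
\FOR{phases $m=1,2,\ldots,B_0$}
  \FOR{each of two consecutive batches of length
  $T_m=\lceil2JMHT/\lambda_{m-1}\rceil$}
    \STATE Choose a candidate $(f,\wh P)$ with the smallest $\rho_{\wh P}$,
    called the \emph{reference}.  If there is no candidate, play a fixed arm
    until time $T$.
    \FOR{every $(s,t,G)\in\cJ$}
      \IF{$\#(G\cap S_f(t))\le Ms^2T\min\{\rho_{\wh P}/t,\ 1/\lambda_{m-1}\}$}
        \STATE Measure every point of $G\cap S_f(t)$ at accuracy $s$.
      \ENDIF
    \ENDFOR
    \STATE Fill the batch with an arm of $S_f(\rho_{\wh P})$, and then
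    collect the rewards.
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each triple uses at most $2MHT/\lambda_{m-1}$ rounds, so the measurements
fit in their batch.  The horizon is always reached, because $T_{B_0}\ge T$.
The grid depends only on $T$, $d$ and $Q$.  There are countably many lists
of records, so any rule for choosing the reference is measurable.  We make
no claim about the cost of computing it.

Choosing the resolution from a count of near-optimal cells is the idea of
\cite{feng}.  Designing queries to confirm a single hypothesis is familiar
from exact learning \cite{hegedus}.  The difficulty here is that the
cheapest hypothesis may be refuted again and again, with only a small
increase of the budget each time.  We show that two batches per phase
nevertheless suffice.

\section{Attainable regret and batch complexity}

\begin{theorem}[All attainable regret bounds]
\label{thm:main}
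Let $\cP$ be any nonempty set of profiles.
\begin{enumerate}[(a)]
\item If $(R_P)$ is feasible, then Algorithm~\ref{alg:main} uses at most
$2B_0=\cO(\log\log T)$ batches.  For every $P\in\cP$ and $\mu\in\cF_P$, with
probability at least $1-2T^{-3}$,
\begin{equation}
  R(T)\lesssim B_0(\log T)^{d+3}R_P.
  \label{eq:main}
\end{equation}
\item For every policy $\pi$, with any number of batches, the budgets
$R_P=4\cR(\pi,\cF_P^+)$ are feasible.
\end{enumerate}
In particular, for every policy $\pi$ there is a policy $\pi'$ with
$\cO(\log\log T)$ batches on a fixed grid such that
\[
  \cR(\pi',\cF_P)\lesssim(\log T)^{d+4}\,\cR(\pi,\cF_P^+)
  \qquad\text{for all profiles $P$ simultaneously.}
\]
\end{theorem}

\begin{proof}
We begin by showing that two candidates have comparable near-optimal sets
once each has been measured on its own lattices.  Next we show that every
phase extends these measurements to finer scales for all candidates at once.
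This gives (a).  For (b) we construct a function with many places for a
hidden peak.

\paragraph{Consequences of feasibility.}
If $s\ge\rho_{P'}$, the first alternative in \eqref{eq:feasible} fails.
Therefore
\begin{equation}
  \frac{W_{P,P'}(s)}{v_{P'}(s)}\le sT\rho_P
  \quad\text{if $\rho_{P'}\le s\le\tfrac12$ and $P,P'$ overlap down to $s$.}
  \label{eq:pair}
\end{equation}
Every profile overlaps itself.  Taking $P'=P$ and $s=\rho_P$, and using the
monotonicity of $N_P$, we get
\begin{equation}
  1\le N_P(s)\le T\rho_P^2
  \quad\text{if $\rho_P\le\tfrac12$ and $\rho_P\le s\le1$.}
  \label{eq:diagonal}
\end{equation}
In particular $\rho_P\ge T^{-1/2}$ for all $P$, so the minimum in the
algorithm is attained.  For $\rho_P\le s\le1/2$ we also have
\[
  \delta_i^P(s)\ge s^Q\delta^P_i(1)\ge s^Q/N_P(1)\ge T^{-Q-1}.
\]
Hence the spacings $\dyad(\delta_i^P(s))$ define a lattice, which we call
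$G_P(s)$.

Center a box at each point of $G_P(s)$, with the spacings as side lengths.
These boxes have disjoint interiors, and each meets $\A$ in volume at least
$4^{-d}v_P(s)$.  By \eqref{eq:class}, for $g\in\cF_P$ and $u\ge s$,
\begin{equation}
  \#\bigl(G_P(s)\cap S_g(u)\bigr)\le\frac{4^d\,|S_g(2u)|}{v_P(s)}.
  \label{eq:count}
\end{equation}

\paragraph{Concentration.}
Condition on the history before a batch.  An empirical mean measured at
accuracy $s$ has error above $s/2$ with probability at most
$2e^{-H/8}=2T^{-4}$.  Rounding adds at most $s/2$, and there are at most $T$
records.  So, with probability at least $1-2T^{-3}$, the true pair
$(\mu,P)$ is a candidate throughout.  The rest of the proof of (a) is
deterministic and takes place on this event.  We use repeatedly that the set
of candidates only shrinks.

\paragraph{Comparing two candidates.}
Let $\kappa=2^7$.  Write $f\sim_rg$ if
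\[
  S_f(u)\subseteq S_g(\kappa u)\quad\text{and}\quad
  S_g(u)\subseteq S_f(\kappa u)\qquad\text{for all dyadic }u\ge r.
\]
Call a candidate $(g,P)$ \emph{verified down to $r$} if, for every dyadic
$s\in[r,1/2]$, all points of $G_P(s)\cap S_g(4\kappa s)$ have been measured
at accuracy $s$.  We claim that, for any list of records,
\begin{equation}
  \text{if candidates $(f,P)$ and $(g,P')$ are verified down to $r$,
  then $f\sim_rg$.}
  \label{eq:compare}
\end{equation}
All gaps are at most one, so $f\sim_1g$.  Suppose that $f\sim_{2s}g$ for a
dyadic $s\in[r,1/2]$.  Let $\sigma$ and $\sigma'$ round each coordinate down
to $G_P(s)$ and $G_{P'}(s)$, respectively.  The two maps commute because the
spacings are dyadic.  They move a point by at most $s$ in $D_P$ and in
$D_{P'}$, respectively.

Take $x\in S_f(s)$, and put $y=\sigma x$, $y'=\sigma'x$ and
$z=\sigma'y=\sigma y'$.  By \eqref{eq:class}, both $x$ and $y$ lie in
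$S_f(2s)\subseteq S_g(2\kappa s)$, and so $y',z\in S_g(4\kappa s)$.  Thus
$y$, $y'$ and $z$ have all been measured at accuracy $s$, and
$|f-g|\le2s$ at these points.  In particular
$g^\star\ge g(y)\ge f^\star-4s$, and by symmetry
$|f^\star-g^\star|\le4s$.  The two gap functions therefore differ by at most
$6s$ at the three points.  Alternating this bound with \eqref{eq:class}
gives, in order,
\[
  \Delta^f_y\le2s,\quad \Delta^g_y\le8s,\quad \Delta^g_z\le16s,\quad
  \Delta^f_z\le22s,\quad \Delta^f_{y'}\le44s,\quad
  \Delta^g_{y'}\le50s,\quad \Delta^g_x\le100s.
\]
Hence $S_f(s)\subseteq S_g(\kappa s)$.  Exchanging $f$ and $g$ gives
$f\sim_sg$, and \eqref{eq:compare} follows by induction.

\paragraph{The phase invariant.}
We prove by induction on $m$ that
\begin{equation}
  \text{after phase $m$, every candidate $(g,P)$ is verified down to
  $\lambda_m\rho_P$.}
  \label{eq:invariant}
\end{equation}
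For $m=0$ there is nothing to check, since $\lambda_0\rho_P\ge1$.  Consider
a completed phase $m\ge1$ and a candidate $(g,P)$ at its end.  Write
$\lambda=\lambda_{m-1}$, $\Gamma=\Gamma_m$ and $\rho=\rho_P$.  Let
$(f_1,P_1)$ and $(f_2,P_2)$ be the two references of the phase, and let
$\rho_k=\rho_{P_k}$.  All three pairs were candidates after phase $m-1$, and
$\rho_1\le\rho_2\le\rho$.

Fix a dyadic $s\in[\lambda\rho/\Gamma,1/2]$, and note that $s\ge\rho$.  Let
$G=G_P(s)$.  It suffices to find $k\in\{1,2\}$ and a dyadic $t\ge s$ with
\begin{equation}
  S_g(4\kappa s)\subseteq S_{f_k}(t),\qquad
  \#(G\cap S_{f_k}(t))\lesssim s^2T\min\{\rho_k/t,\ 1/\lambda\}.
  \label{eq:goal}
\end{equation}
Indeed, for $M$ large enough, batch $k$ then measures the required points
through the triple $(s,\min\{t,1\},G)$.  The schedule \eqref{eq:schedule}
gives $\lambda\gtrsim\Gamma^{dQ+3}$, and hence
\begin{equation}
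  \frac{s^2T}{\lambda}\ge\frac{\lambda}{\Gamma^2}\,T\rho^2
  \gtrsim\Gamma^{dQ}T\rho^2.
  \label{eq:time}
\end{equation}

\paragraph{First case: the second reference has a comparable budget.}
Suppose that $\rho_2\ge\rho/\Gamma$.  Take $k=2$ and $t=4\kappa^2\Gamma s$.
The invariant for $m-1$ and \eqref{eq:compare} give
$f_2\sim_{\lambda\rho}g$.  Since $\Gamma s\ge\lambda\rho$,
\[
  S_g(4\kappa s)\subseteq S_g(4\kappa\Gamma s)\subseteq S_{f_2}(t)
  \subseteq S_g(\kappa t).
\]
By \eqref{eq:count}, \eqref{eq:doubling} and \eqref{eq:diagonal},
\[
  \#(G\cap S_{f_2}(t))\lesssim\Gamma^{dQ}N_P(s)\le\Gamma^{dQ}T\rho^2.
\]
We also have
\[
  \frac{s^2T\rho_2}{t}\gtrsim\frac{sT\rho}{\Gamma^2}
  \ge\frac{\lambda}{\Gamma^3}\,T\rho^2\gtrsim\Gamma^{dQ}T\rho^2.
\]
With \eqref{eq:time}, this proves \eqref{eq:goal}.

\paragraph{Second case: a much cheaper candidate survives.}
Suppose that $\rho_2<\rho/\Gamma$.  We show that the first batch has already
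done the work.  Use only the records available after that batch.  Both
$(g,P)$ and $(f_2,P_2)$ are candidates for these records.  By downward
induction on $s$, we may assume that they verify $g$ down to $2s$.

Since $\lambda\rho_2<s$, the invariant for $m-1$ shows that $f_2$ is
verified down to $s$.  Hence $g\sim_{2s}f_2$.  Applying \eqref{eq:compare}
at the end of phase $m-1$ also gives $f_1\sim_sf_2$.  This relation between
two functions remains true even if $f_1$ has since been refuted.  Therefore
\begin{equation}
  S_g(u)\subseteq S_{f_1}(\kappa^2u),\qquad
  S_{f_1}(u)\subseteq S_g(\kappa^2u)\qquad\text{for all dyadic }u\ge2s.
  \label{eq:transfer}
\end{equation}

We deduce that $P_1$ and $P$ overlap down to $s$.  Put $W=W_{P_1,P}$.  Given
$r\in[s,1]$, choose a dyadic $u\in[2r,4r)$ and a point $x\in S_g(u/2)$.
Consider any $y\in\A$ with
\[
  |y_i-x_i|\le\max\{\delta_i^P(r),\delta_i^{P_1}(r)\}\qquad(1\le i\le d).
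\]
Move from $x$ to $y$ by changing first the coordinates in which $P$ attains
the maximum, and then the others.  By \eqref{eq:class} and
\eqref{eq:transfer}, the intermediate point lies in
$S_g(u)\subseteq S_{f_1}(\kappa^2u)$, and so
$y\in S_{f_1}(2\kappa^2u)\subseteq S_g(2\kappa^4u)$.  The volume of the set
of such $y$ is at least the left side of \eqref{eq:overlap}.  It is at most
$W(2\kappa^4u)\le W(2^{31}r)\le K_0W(r)$, as required.

Now take $k=1$ and $t=4\kappa^3s$.  By \eqref{eq:transfer},
\[
  S_g(4\kappa s)\subseteq S_{f_1}(t)\subseteq S_g(\kappa^2t),
  \qquad |S_g(2\kappa^2t)|\le W(2\kappa^4t)\lesssim W(s).
\]
Inequalities \eqref{eq:count}, \eqref{eq:pair} and \eqref{eq:diagonal} give
\[
  \#(G\cap S_{f_1}(t))\lesssim\frac{W(s)}{v_P(s)}
  \le\min\{sT\rho_1,\ T\rho^2\}.
\]
With \eqref{eq:time}, this proves \eqref{eq:goal} and completes the proof of
\eqref{eq:invariant}.

\paragraph{Regret of a batch and summation.}
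Let $\mu\in\cF_P$, and consider a batch of phase $m$ with reference
$(f,\wh P)$.  Write $\lambda=\lambda_{m-1}$.  Since
$\rho_{\wh P}\le\rho_P$, statements \eqref{eq:invariant} and
\eqref{eq:compare} give $f\sim_{\lambda\rho_P}\mu$.  An arm of $S_f(t)$
therefore has true gap at most $\kappa\max\{t,\lambda\rho_P\}$.  One triple
contributes regret at most
\[
  2MHT\min\{\rho_{\wh P}/t,\ 1/\lambda\}\cdot\kappa\max\{t,\lambda\rho_P\}
  \le2\kappa MHT\rho_P.
\]
The arm that fills the batch contributes at most
$T_m\kappa\lambda\rho_P\lesssim JHT\rho_P$.  These bounds also hold for a
batch cut short by the horizon.  Summing over $J$ triples and $2B_0$
batches, and using $T\rho_P\le2R_P$, proves \eqref{eq:main}.

\paragraph{Hard instances.}
We turn to (b).  The argument extends the hidden-peak constructions of
\cite{lc,hadiji}.  Let $P$ and $P'$ overlap down to $s\le1/2$.  Write
$D=D_P$, $D'=D_{P'}$ and $W=W_{P,P'}$.  Define $\bar D$ from the
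coordinatewise minima of the two families of moduli, so that $\bar D\le D$
and $\bar D\le D'$.  The corresponding radii are
$\bar\delta_i=\max\{\delta_i^P,\delta_i^{P'}\}$.  Put
$\bar v=\prod_i\bar\delta_i$.

By continuity there is $u\ge s$ such that the box
\[
  Z=\prod_i[0,w_i],\qquad w_i=\min\{1,\bar\delta_i(u)\},
\]
has volume $\max\{\bar v(s),W(s)\}$.  Let $x_1,\dots,x_K$ be the points of
the grid in $\prod_i[w_i/2,w_i]$ that starts at the lower corner and has
spacings $\delta_i^{P'}(s)/16$.  Then
\begin{equation}
  K\ge8^d|Z|/v_{P'}(s)\ge8\max\{1,\ W(s)/v_{P'}(s)\}.
  \label{eq:K}
\end{equation}
With $\Lambda=2\cdot64^Q$ and $\bar D(x,Z)=\inf_{z\in Z}\bar D(x,z)$, define
\begin{gather*}
  \phi(x)=\min\bigl\{\tfrac12,\max\{s,\bar D(x,Z)\}\bigr\},\\
  \Delta^0_x=\min\{\phi(x),\Lambda D(x,0)\},\qquad
  \Delta^j_x=\min\{s+\Delta^0_x,\Lambda D'(x,x_j)\}.
\end{gather*}
These are the gap functions of $\mu_0=-\Delta^0$ and $\mu_j=s-\Delta^j$, and
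they are at most one.

Let $E_0=\{x:\Lambda D(x,0)<s\}$ and $E_j=\{x:\Lambda D'(x,x_j)<2s\}$.  In
coordinate $i$ these sets have radius at most $\delta_i^P(s)/64$ and
$\delta_i^{P'}(s)/64$, respectively.  Hence $E_0,\dots,E_K$ are disjoint.
Outside $E_0$ we have $\Lambda D(x,0)\ge\max\{s,\bar D(x,Z)\}$, and so
$\Delta^0=\phi$.  Outside $E_j$ we have
$\Lambda D'(x,x_j)\ge2\max\{s,\bar D(x,Z)\}$, and so $\mu_j=\mu_0$.  On
$E_j$ we have $\Delta^0=s$ and $0\le\mu_j-\mu_0\le2s$.

\paragraph{Membership in the classes.}
For $r<s$, the $r$-optimal sets of $\mu_0$ and $\mu_j$ have volume at most
$v_P(r)\le V_P(r)$ and $2^dv_{P'}(r)\le2^dV_{P'}(r)$, respectively.  For
$s\le r<1/2$, both lie in $\prod_i[0,w_i+\bar\delta_i(r)]$.  Either
$w_i\ge\bar\delta_i(r)$ for all $i$, or $w_i\le\bar\delta_i(r)$ for all $i$.
The volume is therefore at most
\[
  2^d\max\{|Z|,\bar v(r)\}\le2^dK_0W(r).
\]
For $r\ge1/2$ we have $K_0W(r)\ge1$.  This proves the volume conditions.

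For a modulus $\omega$, the ratio $\omega(h)^{1/Q}/h$ is nonincreasing, so
$\omega^{1/Q}$ is subadditive.  Thus $D^{1/Q}$ is a metric.  With
$C_2=(2^{1/Q}-1)^{-Q}$, the $D$-distance $\psi$ to any nonempty set
satisfies
\begin{equation}
  \psi(y)\le2\max\{\psi(x),C_2D(x,y)\}.
  \label{eq:weak}
\end{equation}
The same holds for $D'$ and $\bar D$.  Inequalities of this form are
preserved by minima and maxima.  So $\Delta^0$ satisfies \eqref{eq:weak}
with $\Lambda C_2$ in place of $C_2$.  For $\Delta^j$ it remains to show
that
\[
  s+\Delta^0_y\le2\max\{s+\Delta^0_x,\ 2C_2\bar D(x,y)\}.
\]
If $x\notin E_0$, this follows from $\Delta^0_x=\phi(x)\ge s$ and
$\phi(y)\le2\max\{\phi(x),C_2\bar D(x,y)\}$.  If $x\in E_0$, then
$\bar D(x,Z)\le s/2$, so $\phi(y)\le\max\{s,2C_2\bar D(x,y)\}$, and it
follows again.  With $C_1=\max\{\Lambda C_2,2^dK_0\}$, we conclude that
$\mu_0\in\cF_P^+$ and $\mu_j\in\cF_{P'}^+$.

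\paragraph{Change of measure.}
Let $\cR_0$ be the expected regret of $\pi$ on $\mu_0$, and let $n_j$ count
the plays in $E_j$.  Some $j\ge1$ satisfies
\[
  \E_0[n_j]\le\min\{T,\ \cR_0/s\}/K.
\]
If $\cR_0>K/(16s)$, then \eqref{eq:K} gives the second alternative in
\eqref{eq:feasible}.  Otherwise
$\mathrm{KL}(\Pr_0\|\Pr_j)\le2s^2\E_0[n_j]\le1/8$.  The inequalities of
Markov and Pinsker then give
\[
  \Pr_j(n_j>T/2)\le\frac2K+\frac14\le\frac12.
\]
Under $\mu_j$ every play outside $E_j$ costs at least $s$.  The expected
regret on $\mu_j$ is thus at least $Ts/4$, which gives the first
alternative.  This proves (b).  The last assertion follows by applying (a)
to the budgets in (b), with $\cP$ the set of all profiles.
\end{proof}

The order $\log\log T$ cannot be lowered.  By Theorem~3 of \cite{fhw} with
$d_z=d$, every $B$-batch policy has expected regret at least
$(512B^2)^{-1}T^{a/(1-(d+2)^{-B})}$ on some $1$-Lipschitz instance, where
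$a=(d+1)/(d+2)$.  This is within a polylogarithmic factor of $T^a$ only if
$B\gtrsim\log\log T$.

Feasibility involves two profiles at a time.  So if every two classes of a
family can be served by a common policy, then one policy serves the whole
family, up to the logarithms and constants in Theorem~\ref{thm:main}.  The
condition is also easy to check, as two examples show.

First, suppose that all profiles share the cell volume $v$, while the shape
of the cells and the function $V$ are unknown.  If $R^\star_{P'}<Ts$, then
$N_{P'}(s)/s<Ts$, and therefore
$\min\{N_P(s),N_{P'}(s)\}/s\le R_P^\star$.  The minimax budgets $R_P^\star$
are thus feasible.  This extends the conclusion of \cite{feng}, with more
logarithms, to unknown anisotropy.

Second, take $\omega_i(h)=Lh$ and $V(r)=\min\{1,(Lr)^d\}$ with $L\ge1$
unknown.  The budgets $L^d\sqrt T$ are feasible, because
$Ts>(L')^d\sqrt T$ implies $(LL')^d/s<L^d\sqrt T$.  They have the order of
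$R_P^\star$ whenever $L^{d+1}\le\sqrt T$.

\section{Regret exponents for unknown smoothness and zooming dimension}

Represent the exponents of a H\"older profile \eqref{eq:holder} by the
interval $I=[\beta,q]$, whose length is $d_z$.  Let $\cI$ be a compact set
of such intervals with $q>0$, and choose $Q$ so that $d/q\in[1/Q,Q]$ on
$\cI$.  Call $\theta:\cI\to[0,1]$ \emph{attainable} if one sequence of
policies, indexed by $T$, has worst-case expected regret at most
$T^{\theta(I)+o(1)}$ for every $I\in\cI$ and all fixed $L,A\ge1$.

\begin{theorem}[The attainable exponents]
\label{thm:exponents}
For continuous $\theta$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\theta$ is attainable.
\item $\theta$ is attainable with $\cO(\log\log T)$ batches on a fixed grid.
\item For all $I$ and $I'=[\beta',q']$ in $\cI$ and all $\gamma\in I\cap I'$,
\[
  \theta(I)\ge(1-\theta(I'))(1+q'-\gamma).
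\]
\item There is a function $m:[0,\infty)\to[1/2,1]$ such that, for all
$[\beta,q]\in\cI$,
\[
  \theta([\beta,q])\ge\sup_{\beta\le\gamma\le q}
  \max\left\{m(\gamma),\ 1-\frac{m(\gamma)}{1+q-\gamma}\right\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We show that (i) implies (iii), that (iii) implies (ii), and that (iii) and
(iv) are equivalent.  Clearly (ii) implies (i).

\paragraph{Necessity.}
If $I$ and $I'$ intersect, their profiles with $L=A=1$ overlap at all
scales.  The enlarged classes are those with $L=A=C_1$.  Apply
Theorem~\ref{thm:main}(b) with $s=T^{-x}$, where $0<x<1-\theta(I')$.  The
first alternative in \eqref{eq:feasible} fails for large $T$.  The second
gives $\theta(I)\ge x(1+q'-\max\{\beta,\beta'\})$.  Letting
$x\uparrow1-\theta(I')$ proves (iii), which is trivial if $\theta(I')=1$.

\paragraph{Sufficiency.}
Fix $\varepsilon>0$.  Give each $I$ the profile with $L=A=\log T$ and the
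budget $T^{\theta(I)+\varepsilon}$.  We claim that these budgets are
feasible for large $T$.  Otherwise there are violations with intervals
$I_T,I'_T$ and scales $s=T^{-x_T}$, where $x_T\in[0,1]$, along a sequence
$T\to\infty$.  Pass to limits $I,I',x$, and put
$\gamma=\max\{\beta,\beta'\}$.  The failure of both alternatives gives
\[
  x\le1-\theta(I'),\qquad \theta(I)+\varepsilon\le x(1+q'-\gamma).
\]
In particular $x>0$.  Inequality \eqref{eq:overlap} at $r=s$ then gives
$\gamma\le\min\{q,q'\}$.  So $\gamma\in I\cap I'$, contrary to (iii).  A
class with fixed $L,A$ eventually lies in the class with $L=A=\log T$.
Theorem~\ref{thm:main}(a), with $\varepsilon\to0$ slowly enough, proves
(ii).

\paragraph{Parametrization.}
Given (iii), let $m(\gamma)=\inf\{\theta(I):I\ni\gamma\}$, with value $1$ if
no interval contains $\gamma$.  Taking $I=I'$ shows that $m\ge1/2$.  Taking
the infimum over $I$ in (iii) gives (iv).  Conversely, (iv) gives
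$\theta(I)\ge m(\gamma)\ge(1-\theta(I'))(1+q'-\gamma)$ for
$\gamma\in I\cap I'$.
\end{proof}

When $d=1$ and every interval starts at zero, only $m(0)$ matters, and (iv)
gives the exponents of \cite{hadiji}.  In general the single tuning
parameter is replaced by a function.

The minimax exponents are simultaneously attainable exactly when every two
intersecting intervals satisfy
\begin{equation}
  \frac{d_z+1}{d_z+2}\ge\frac{1+q'-\max\{\beta,\beta'\}}{d_z'+2}.
  \label{eq:free}
\end{equation}
This is automatic for $q'\le q$, since then
$q'-\max\{\beta,\beta'\}\le\min\{d_z,d_z'\}$.  A common $q$ is the setting
of \cite{feng}.  The inequality fails for $\beta=\beta'$ and $q'>q$, which
is the obstruction of \cite{lc}.  It holds for any family of concentric
intervals, although both the smoothness and the optimal rate are then
unknown.

Disjoint intervals impose no condition.  For $d=1$, the minimax rates
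$\sqrt T$ and $T^{2/3}$ cannot be attained together on the classes
$(\alpha,d_z)=(1,0)$ and $(1/2,1)$.  They can be attained together once the
second class is replaced by the rougher class $(1/3,1)$.

If $\alpha\le1$ throughout $\cI$, Theorem~\ref{thm:exponents} also holds for
ordinary H\"older functions.  These form subclasses, so only necessity needs
a comment.  For $q'\ge q$ we have $D\le D'$, and $\mu_0,\mu_j$ are
$\Lambda$-Lipschitz in the metrics $D,D'$, respectively.  For $q'<q$,
condition (iii) follows from its diagonal cases $I=I'$ and \eqref{eq:free}.

\section{Batch complexity under local smoothness}

Smoothness is often assumed only around a maximizer
\cite{aos,gvm,bgv,hadiji}.  Call a profile \emph{isotropic} if its $d$
moduli coincide.  Let $\cL_P$ be defined like $\cF_P$, with the first
inequality of \eqref{eq:class} replaced by
\[
  \Delta^f_x\le2D_P(x,x^\star)\qquad
  \text{for some $x^\star\in\A$ and all $x\in\A$.}
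\]
Taking a limit of a maximizing sequence in \eqref{eq:class} shows that
$\cF_P\subseteq\cL_P$, and likewise for the enlarged classes.  So
feasibility remains necessary.  It also remains sufficient, but adaptation
can now require exponentially more batches.

\begin{theorem}[Adaptation under local smoothness]
\label{thm:local}
\leavevmode
\begin{enumerate}[(a)]
\item For feasible budgets on isotropic profiles, there is a policy $\pi$
with $\cO(\log T/\log\log T)$ batches such that
\[
  \cR(\pi,\cL_P)\lesssim(\log T)^{dQ+4}R_P\qquad(P\in\cP).
\]
If $\cP$ has one element, $\cO(\log\log T)$ batches suffice.
\item Let $d=1$ and $Q=2$, and consider the profiles
\[
  P_0:\ \omega(h)=\sqrt h,\ V(r)=\min\{1,5r^2\},
  \qquad
  P_1:\ \omega(h)=4\sqrt T\,h,\ V\equiv1.
\]
The budgets $R_{P_0}=20\sqrt T$ and $R_{P_1}=20T^{5/6}$ are feasible and
have the order of $R^\star_{P_0}$ and $R^\star_{P_1}$.  For large $T$ and
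any $F\ge2$, a $B$-batch policy with
\[
  \cR(\pi,\cL_{P_0})\le F\sqrt T
  \qquad\text{and}\qquad
  \cR(\pi,\cL_{P_1})\le FT^{5/6}
\]
must have $B\gtrsim\log T/\log F$, even if its grid is adaptive.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) we narrow in short steps and discard profiles by the volume that
survives.  For (b) we place many narrow hills beside a smooth maximum, which
local smoothness permits.

\paragraph{The narrowing step.}
A standard cube is a cell of a dyadic subdivision of $\A$.  Let
$\Gamma=2\dyad(\log T)$.  Start with $s=1/2$, $U=\A$ and $\ell=-\infty$.  A
profile $P$ is \emph{active} if $\rho_P\le s$ and $P$ has not been
discarded.  While some profile is active, run the following batch.

Let $u$ be the minimum of $\dyad(\delta_1^P(s/\Gamma))^d$ over the active
profiles.  Play
\[
  n=\left\lceil\frac{M'H\Gamma^2|U|}{s^2u}\right\rceil
\]
independent uniform arms from $U$, where $M'=M'(d,Q)$ is large.  For every
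standard cube $C\subseteq U$ with $|C|\ge u$, let $\wh\mu(C)$ be the mean of
the rewards observed in $C$.  Raise $\ell$ to $\wh\mu(C)-s/\Gamma$ whenever
that is larger.  For dyadic $t\in[s/\Gamma,s]$, let $U(t)$ be the union of
the cubes with $\wh\mu(C)\ge\ell-3t$.  Discard every $P$ for which some such
$t$ violates
\begin{equation}
  2^{-d}v_P(t)\le|U(t)|\le2V_P(16t).
  \label{eq:test}
\end{equation}
Then replace $(s,U)$ by $(s/\Gamma,U(s/\Gamma))$.

When no profile is active, use one last batch to play uniformly on the cube
that set $\ell$, or on $\A$ if there is none.  Stop at time $T$ in all
cases.  Since $\rho_P\ge T^{-1/2}$, there are $\cO(\log T/\log\log T)$
batches.

\paragraph{Survival of the true profile.}
By \eqref{eq:diagonal} and \eqref{eq:doubling}, $u\ge T^{-\cO(1)}$, so
polynomially many cubes are estimated.  Each receives at least
$M'H\Gamma^2/s^2$ plays in expectation.  Chernoff and sub-Gaussian bounds
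show that, with probability at least $1-T^{-2}$, every $\wh\mu(C)$ is within
$s/\Gamma$ of the average of $\mu$ on $C$.  Rounds after a first failure
contribute at most $1/T$ to the expected regret.  We consider histories
without a failure.

Let $\mu\in\cL_P$.  We may assume $\rho_P\le1/2$, since otherwise
$R_P\ge T/2$.  Let $C^\star(t)$ be the standard cube of edge
$\dyad(\delta_1^P(t))$ that contains $x^\star$.  Suppose that $P$ is active
and $C^\star(s)\subseteq U$, as is true at the start.  Then $C^\star(t)$ is
estimated for each dyadic $t\in[s/\Gamma,s]$, and its gaps are at most $2t$.
Hence, after the batch,
\[
  \mu^\star-4s/\Gamma\le\ell\le\mu^\star,\qquad C^\star(t)\subseteq U(t).
\]
Every cube retained in $U(t)$ has average gap at most $8t$.  So does $U(t)$,
being the disjoint union of the maximal retained cubes.  Markov's inequality
gives $|U(t)|\le2|S_\mu(16t)|$.  Thus $P$ passes \eqref{eq:test}, and by
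induction it stays active until $s<\rho_P$.

\paragraph{Regret of the steps.}
Consider a batch with $s\ge\rho_P$, and let $P'$ be an active profile that
determines $u$.  Put $W=W_{P,P'}$.  Both profiles have passed all earlier
tests.  For $r\in[s,1/2)$, the test at the dyadic $t\in[r,2r)$ gives
\[
  \max\{v_P(r),v_{P'}(r)\}\le2^{d+1}W(32r)\le K_0W(r).
\]
For $r\ge1/2$ we have $K_0W(r)\ge1$.  As the profiles are isotropic, they
overlap down to $s$.  Moreover $|U|\lesssim W(s)$ and
$u\gtrsim\Gamma^{-dQ}v_{P'}(s)$.  The expected regret of the batch is at
most
\begin{equation}
  8sn\lesssim1+H\Gamma^{dQ+2}\frac{W(s)}{s\,v_{P'}(s)}.
  \label{eq:step}
\end{equation}
By \eqref{eq:pair} this is $\cO(H\Gamma^{dQ+2}T\rho_P)$.  Once $s<\rho_P$,
we have $\ell\ge\mu^\star-4\rho_P$, and every set played from then on has
average gap at most $8\rho_P$.  Summing gives the regret bound in (a).

If $\cP=\{P\}$, the fraction in \eqref{eq:step} is at most $T\rho_P^2/s$ by
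\eqref{eq:diagonal}.  We may then use
$\Gamma=2\dyad((s/\rho_P)^{1/(dQ+2)})$ in each step.  Every step costs
$\cO(HT\rho_P)$, and $s$ falls below $\rho_P$ after $\cO(\log\log T)$ steps.

\paragraph{Feasibility of the two budgets.}
We have $v_{P_0}(s)=s^2$ and $v_{P_1}(s)=s/(4\sqrt T)$, which gives the
stated orders of $R^\star_{P_0}$ and $R^\star_{P_1}$.  Suppose that the
first alternative in \eqref{eq:feasible} fails.  If $P'=P_0$, the fraction
in \eqref{eq:feasible} is at most $5/s\le\sqrt T$.  If $P=P'=P_1$, it is
$4\sqrt T/s^2\le T^{5/6}$.  If $P=P_0$ and $P'=P_1$, it is at most
$20\sqrt T$ for every $s$.  The budgets are therefore feasible.

\paragraph{Hills with random heights.}
Let
\[
  \gamma=\sqrt{2000F},\qquad
  k=\left\lfloor\frac{\log T}{24\log\gamma}\right\rfloor,\qquad
  K=\lceil\sqrt T\rceil.
\]
We may assume $k\ge3$, since otherwise $B\ge1$ suffices.  Then
$F\le T^{1/24}/2000$.  Divide $[1/2,1]$ into equal intervals
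$Y_1,\dots,Y_K$ with centers $c_i$.  Draw $g_1,\dots,g_K$ independently,
with $g_i=\gamma^{-j}$ with probability $\gamma^{-j}$ for $1\le j\le k$, and
$g_i=1/2$ otherwise.  Put
\[
  \mu(x)=
  \begin{cases}
    -\min\{\sqrt x,1/2\},&x<1/2,\\
    -\max\{g_i,\ 2K|x-c_i|\},&x\in Y_i.
  \end{cases}
\]
A Chernoff bound at the $k$ possible heights shows that, with probability at
least $1-1/T$, we have $\#\{i:g_i\le r\}\le4Kr$ for all $r<1/2$.  On that
event $|S_\mu(r)|\le5r^2$ for all $r$, and $\mu\in\cL_{P_0}$ with
$x^\star=0$.

The expected regret under this prior is thus at most $F\sqrt T+1\le2FK$.
Let $n_i$ count the plays in $Y_i$.  Some $i$ satisfies $\E[g_in_i]\le2F$,
and we fix it.  Let $\Pr_j$ be the law conditioned on $g_i=\gamma^{-j}$.
Then
\begin{equation}
  \E_j[n_i]\le2F\gamma^{2j}\qquad(1\le j\le k).
  \label{eq:plays}
\end{equation}

Let $\Pr_\star$ be the law in which $\mu(x)=\gamma^{-k}-2K|x-c_i|$ on $Y_i$,
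with the other hills drawn as before.  Every such function lies in
$\cL_{P_1}$, with $x^\star=c_i$.  Each play outside $Y_i$ costs at least
$\gamma^{-k}\ge T^{-1/24}$.  Hence
\begin{equation}
  \Pr_\star(n_i\le T/2)\le2FT^{-1/6+1/24}\le\tfrac1{10}.
  \label{eq:must-play}
\end{equation}

\paragraph{One batch for each height.}
The last step follows the arguments for gap-dependent regret in
\cite{prcs,ghrz}.  Put $\tau_j=\gamma^{2j}/100$, so that $\tau_k\le T/2$.
For $1\le j<k$, let $A_j$ be the event that a single batch raises the number
of plays in $Y_i$ from at most $\tau_j$ to more than $\tau_{j+1}$.  By
\eqref{eq:plays},
\[
  \Pr_j(A_j)\le200F/\gamma^2=\tfrac1{10}.
\]
Stop the experiment when the policy has chosen the first batch that takes the
count above $\tau_j$, before its rewards are revealed.  If there is no such
batch, stop at time $T$.  The stopped history determines $A_j$, and it
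contains at most $\tau_j$ rewards from $Y_i$.  The means under $\Pr_j$ and
$\Pr_\star$ differ only on $Y_i$, and by at most $2\gamma^{-j}$.  The
divergence between the stopped laws is therefore at most
$2\gamma^{-2j}\tau_j=1/50$.  Pinsker's inequality gives
$\Pr_\star(A_j)\le1/5$.

By \eqref{eq:must-play}, with $\Pr_\star$-probability at least $7/10$, some
batch ends with the count in $(\tau_j,\tau_{j+1}]$.  These $k-1$ intervals
are disjoint.  Taking expectations gives
$B\ge\frac7{10}(k-1)\gtrsim\log T/\log F$, which proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{aos}
P.~Auer, R.~Ortner, and C.~Szepesv\'ari.
Improved rates for the stochastic continuum-armed bandit problem.
In \emph{COLT}, 2007.

\bibitem{bgv}
P.~L. Bartlett, V.~Gabillon, and M.~Valko.
A simple parameter-free and adaptive approach to optimization under a
minimal local smoothness assumption.
In \emph{ALT}, 2019.

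\bibitem{hoo}
S.~Bubeck, R.~Munos, G.~Stoltz, and C.~Szepesv\'ari.
$\mathcal X$-armed bandits.
\emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem{bull}
A.~D. Bull.
Adaptive-treed bandits.
\emph{Bernoulli}, 21(4):2289--2307, 2015.

\bibitem{feng}
Y.~Feng.
Dimension-adaptive batched Lipschitz narrowing without knowing the zooming
dimension.
arXiv:2609.05214, 2026.

\bibitem{fhw}
Y.~Feng, Z.~Huang, and T.~Wang.
Lipschitz bandits with batched feedback.
In \emph{NeurIPS}, 2022.  Theorem numbers refer to arXiv:2110.09722.

\bibitem{ghrz}
Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou.
Batched multi-armed bandits problem.
In \emph{NeurIPS}, 2019.

\bibitem{gvm}
J.-B. Grill, M.~Valko, and R.~Munos.
Black-box optimization of noisy functions with unknown smoothness.
In \emph{NeurIPS}, 2015.

\bibitem{hadiji}
H.~Hadiji.
Polynomial cost of adaptation for $\mathcal X$-armed bandits.
In \emph{NeurIPS}, 2019.

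\bibitem{hegedus}
T.~Heged\H{u}s.
Generalized teaching dimensions and the query complexity of learning.
In \emph{COLT}, 1995.

\bibitem{jm}
R.~Jiang and C.~Ma.
The adaptivity barrier in batched nonparametric bandits: sharp
characterization of the price of unknown margin.
arXiv:2511.03708, 2025.

\bibitem{klsz}
A.~Krishnamurthy, J.~Langford, A.~Slivkins, and C.~Zhang.
Contextual bandits with continuous actions: smoothing, zooming, and adapting.
\emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{lattimore}
T.~Lattimore.
The Pareto regret frontier for bandits.
In \emph{NeurIPS}, 2015.

\bibitem{lc}
A.~Locatelli and A.~Carpentier.
Adaptivity to smoothness in $\mathcal X$-armed bandits.
In \emph{COLT}, 2018.

\bibitem{prcs}
V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg.
Batched bandit problems.
\emph{Annals of Statistics}, 44(2):660--681, 2016.

\end{thebibliography}

\end{document}
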